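# A Short Proof of Wasserstein Regularization for 0-1 Loss

Claude

*Autonomous unpublished manuscript*

Yang and Gao showed that the worst-case probability of an event over a Wasserstein ball around an empirical distribution equals the empirical probability minus an explicit penalty, up to a remainder of higher order. Their proof combines strong duality, the structure of the worst-case distribution, and a long analysis of order statistics. We give a short proof that uses none of these. A deterministic inequality bounds the remainder by the errors of two sample means over one non-random boundary layer, and Bernstein's inequality controls both. All their remainder exponents are recovered under a weaker assumption, and the failure probability no longer has a term proportional to the sample size.

*Key words*: zero-one loss; distributionally robust optimization; Wasserstein metric; boundary layer

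## 1. Introduction

Wasserstein distributionally robust optimization (DRO) evaluates a loss under the least favorable distribution near a nominal one. In classification and in chance-constrained programming the loss is an indicator, which leads to the problem

$$\inf_{\mathbb P:\ \mathcal W_p(\mathbb P,\mathbb Q)\le\rho}\mathbb P(E).\tag{P}$$

Here $E$ is an open set, $\mathbb Q$ is the nominal distribution, $\rho>0$ is the radius, and $\mathcal W_p$ is the Wasserstein distance of order $p\in[1,\infty]$.

For smooth losses, robustness acts as a penalty that is linear in the radius [4]. Yang and Gao [8] found that the 0-1 loss produces a fractional power instead. Their main result reads as follows.

**Theorem (Informal; Yang and Gao).** *Let $\mathbb P_n$ be the empirical distribution of $n$ i.i.d. samples from $\mathbb P_{\mathsf{true}}$. Write $\mathsf d(z)$ for the distance from $z$ to $E^c$, and put*

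$$a=\lim_{s\downarrow0}\frac1s\,\mathbb P_{\mathsf{true}}(0<\mathsf d(Z)\le s).$$

*If $\rho_n=\rho_0/n^b$ with $0<b\le1$, then*

$$\inf_{\mathbb P:\ \mathcal W_p(\mathbb P,\mathbb P_n)\le\rho_n}\mathbb P(E)\ \simeq\ \mathbb P_n(E)-(p+1)^{\frac1{p+1}}(a\rho_n)^{\frac p{p+1}}.$$

The constant $a$ is denoted $\mathfrak g(0)$ in [8]. The precise statements there are Theorem 6 for $p<\infty$ and Theorem 4 for $p=\infty$. Corollary 1 below contains every part of both.

The difficulty lies in the case $p<\infty$. An optimal adversary removes samples from $E$ in order of their distance to $E^c$ until the budget runs out, so it stops at a random distance. To locate the stopping point, the proof in [8] controls all the order statistics simultaneously, expands a quantile function, and estimates the number of transported samples twice, first roughly and then finely.

Our proof never locates this point. It rests on two observations.

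(I) Fix a width $\tau$ before seeing the data, and consider the layer $\{0<\mathsf d\le\tau\}$. If the budget suffices, move the whole layer out of $E$. If not, move *the same fraction of every point* of the layer. This plan and weak duality bound (P) from both sides, using only the mass and the transport cost of the layer.

(II) Since $\tau$ is not random, the mass and the cost are averages of bounded i.i.d. variables. We choose $\tau$ so that the expected cost matches the budget to first order. The two bounds then agree up to a bias of order $\tau^2$ and a sampling error of order $\sqrt{\tau/n}+1/n$. These three terms are exactly the three remainders in [8, Theorem 6(I)].

The only result we use without proof is Bernstein's inequality.

### 1.1. Related Literature

Blanchet and Murthy [2] and Gao and Kleywegt [5] solved (P) by duality and showed that it is optimal to empty a layer whose cost equals the budget. The greedy form of this solution for empirical distributions is stated in [3, Theorem 1].

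The ingredients of our two bounds are standard. The upper bound is the easy half of that duality. Yang and Gao apply it to a *fixed* nominal distribution in the proof of [8, Theorem 3], with the same widths that we use. The lower bound mixes a transport plan with the identity. This is the usual argument for concavity of the worst-case loss in the budget, on which the duality proof of [9] also relies. Our contribution is to apply both bounds to the empirical distribution at one deterministic width, and to show that no order of accuracy is lost. For $p=\infty$ the argument in [8] is already short, and ours is essentially the same.

Among related statistical results, Si et al. [6] prove a limit theorem for Wasserstein projections under discontinuous constraints, in which the boundary density and the scale $1/n$ already appear. Ahn et al. [1] estimate the mass and cost of a layer by simulation. They work at a data-dependent width and use empirical process theory. We know of no proof of the theorem above other than the one in [8].

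Section 2 gives the deterministic inequality. Section 3 evaluates it for a fixed distribution, and Section 4 adds the sampling error. Section 5 derives the rates, and Section 6 concludes. The remaining proofs are in the appendices.

## 2. Weak Duality and a Feasible Distribution

Let $\mathcal Z\subset\mathbb R^d$ carry the distance induced by a norm $\|\cdot\|$. Let $E$ be open in $\mathcal Z$, with $E^c=\mathcal Z\setminus E$ nonempty; otherwise (P) is trivial. The function $\mathsf d(z)=\inf_{z'\in E^c}\|z-z'\|$ is positive exactly on $E$. The distance $\mathcal W_p(\mathbb P,\mathbb Q)$ is the infimum of the $L^p$ norm of $\|Z-Z'\|$ over all couplings of $Z\sim\mathbb Q$ and $Z'\sim\mathbb P$. As in [8], the *Wasserstein regularizer* is

$$\mathcal R_{\mathbb Q,p}(\rho)=\mathbb Q(E)-\inf_{\mathbb P:\ \mathcal W_p(\mathbb P,\mathbb Q)\le\rho}\mathbb P(E).$$

For a width $\tau>0$, let $A=\{z:0<\mathsf d(z)\le\tau\}$. When $p<\infty$, set

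$$M=\mathbb Q(A),\qquad K=\mathbb E_{\mathbb Q}\big[(\mathsf d/\tau)^p\,\mathbf 1_A\big],\qquad B=(\rho/\tau)^p.\tag{1}$$

Thus $M$ is the mass of the layer. In units of $\tau^p$, the cost of emptying the layer is $K$ and the budget is $B$. The following lemma is proved in Appendix A.

**Lemma 1 (One-layer bounds).** *Let $\mathbb Q$ be any Borel probability measure on $\mathcal Z$, and let $\rho,\tau>0$.*

(I) *When $p=\infty$,*

$$\mathbb Q(0<\mathsf d<\rho)\le\mathcal R_{\mathbb Q,\infty}(\rho)\le\mathbb Q(0<\mathsf d\le\rho).$$

(II) *When $p\in[1,\infty)$, put $\theta=B/\max(B,K)$. Then*

$$\theta M\le\mathcal R_{\mathbb Q,p}(\rho)\le M+B-K.\tag{2}$$

*Consequently, with $r=(p+1)B$,*

$$|\mathcal R_{\mathbb Q,p}(\rho)-r|\le|M-r|+(p+1)|K-B|.\tag{3}$$

The number $\theta$ is the fraction of the layer that the budget can pay for. The lemma makes no assumption on $\mathbb Q$, so it applies directly to an empirical distribution.

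## 3. The Regularizer when the Nominal Distribution is Fixed

Let $F(s)=\mathbb P_{\mathsf{true}}(0<\mathsf d\le s)$. We suppose throughout that $a=\lim_{s\downarrow0}F(s)/s$ exists and is finite, so that

$$\omega(\tau):=\sup_{0\le s\le\tau}|F(s)-as|=o(\tau)\qquad\text{as }\tau\downarrow0.$$

To obtain rates we use the following condition.

**Assumption 1.** *There are $\delta,L>0$ such that $|F(s)-as|\le Ls^2/2$ for all $s\in[0,\delta]$.*

Assumption 1 of [8] requires $G=F/\mathbb P_{\mathsf{true}}(E)$ to have an $L_g$-Lipschitz derivative on $[0,\delta]$. Integrating that derivative gives our condition with $L=\mathbb P_{\mathsf{true}}(E)L_g$.

Let $p<\infty$, and write $\bar M,\bar K$ for the quantities in (1) when $\mathbb Q=\mathbb P_{\mathsf{true}}$. On $A$ we have $1-(\mathsf d/\tau)^p=\int_0^1\mathbf 1\{\mathsf d\le\tau x\}\,px^{p-1}dx$. Taking expectations gives

$$\bar M=F(\tau),\qquad \bar M-\bar K=\int_0^1F(\tau x)\,px^{p-1}dx.\tag{4}$$

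Replacing $F(s)$ by $as$ turns these expressions into $a\tau$ and $\frac p{p+1}a\tau$, and changes each by at most $\omega(\tau)$. Hence

$$|\bar M-a\tau|\le\omega(\tau),\qquad\Big|\bar K-\frac{a\tau}{p+1}\Big|\le2\omega(\tau).\tag{5}$$

When $a>0$, we match cost and budget by choosing

$$\tau=\Big(\frac{(p+1)\rho^p}{a}\Big)^{\frac1{p+1}},\quad\text{so that}\quad B=\frac{a\tau}{p+1},\qquad r=a\tau=(p+1)^{\frac1{p+1}}(a\rho)^{\frac p{p+1}}.\tag{6}$$

Now (3) and (5) give $|\mathcal R_{\mathbb P_{\mathsf{true}},p}(\rho)-r|\le(2p+3)\,\omega(\tau)$, which identifies the penalty.

## 4. The Regularizer when the Nominal Distribution is Empirical

From here on, $M$ and $K$ refer to $\mathbb Q=\mathbb P_n$. They are sample means with expectations $\bar M$ and $\bar K$. Throughout this section, $n\ge1$ and $\rho,t>0$ are arbitrary.

We use Bernstein's inequality [7, Theorem 2.8.4] in the following form. If $X_1,\dots,X_n$ are i.i.d., take values in $[0,1]$, and have variance at most $v$, then for every $x>0$,

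$$\Pr\Big(\Big|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Big|>x\Big)\le2\exp\Big(-\frac{nx^2}{2v+2x/3}\Big).$$

Define

$$\varepsilon(\tau)=\sqrt{\frac{2tF(\tau)}n}+\frac tn,$$

and note that $n\varepsilon(\tau)^2\ge t\,(2F(\tau)+\varepsilon(\tau))$. A Borel function $h$ with $0\le h\le\mathbf 1_A$ has variance at most $F(\tau)$. Therefore, for each such $h$,

$$\big|\mathbb E_{\mathbb P_n}[h]-\mathbb E_{\mathbb P_{\mathsf{true}}}[h]\big|\le\varepsilon(\tau)\quad\text{with probability at least }1-2e^{-t}.\tag{7}$$

Each theorem below combines Lemma 1 with at most two uses of (7). The proofs are in Appendix B.

### 4.1. The ∞-Wasserstein Regularizer

When $p=\infty$, the width of the layer is the radius itself.

**Theorem 1.** *With probability at least $1-4e^{-t}$,*

$$|\mathcal R_{\mathbb P_n,\infty}(\rho)-a\rho|\le\omega(\rho)+\varepsilon(\rho).$$

### 4.2. The p-Wasserstein Regularizer ($p\in[1,\infty)$)

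Following [8], we distinguish two cases according to the *margin* $\underline s=\inf\{s>0:F(s)>0\}$.

**4.2.1. Positive Margin.** This case is not needed for the main theorem, but the same lemma handles it. Each unit of mass costs at least $\underline s^{\,p}$ to remove, and a slightly wider layer holds enough mass to use up the budget.

**Theorem 2.** *Suppose $0<\underline s<\infty$, and put $m=(\rho/\underline s)^p$. Let $x\ge0$ satisfy $F(\underline s+x)\ge2m+4t/n$. Then, with probability at least $1-2e^{-t}$,*

$$m\,(1-px/\underline s)\le\mathcal R_{\mathbb P_n,p}(\rho)\le m.$$

Let $\rho=\rho_0/n^b$ with $b>0$ and $n$ large. If $F(\underline s)>0$, we may take $x=0$. If $F(\underline s+x)\ge cx^\kappa$ for small $x$, where $c,\kappa>0$, we may take $x=((2m+4t/n)/c)^{1/\kappa}$, and the remainder is $\mathcal O(n^{-bp-\min(bp,1)/\kappa})$. These bounds imply the three rates in [8, Theorem 5].

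**4.2.2. Zero Margin.** This is the central case. When $a>0$ we use the width (6). When $a=0$ the layer is lighter, and a wider one is needed.

**Theorem 3.** *Each of the following holds with probability at least $1-4e^{-t}$.*

(I) *When $a>0$ and $\tau$ is given by (6),*

$$\Big|\mathcal R_{\mathbb P_n,p}(\rho)-(p+1)^{\frac1{p+1}}(a\rho)^{\frac p{p+1}}\Big|\le(2p+3)\,\omega(\tau)+(p+2)\,\varepsilon(\tau).$$

(II) *When $a=0$, Assumption 1 holds, and $\tau:=((p+2)\rho^p/L)^{\frac1{p+2}}\le\delta$,*

$$\mathcal R_{\mathbb P_n,p}(\rho)\le u+2\varepsilon(\tau),\qquad\text{where}\quad u:=\frac{L\tau^2}2=\frac12(p+2)^{\frac2{p+2}}(L\rho^2)^{\frac p{p+2}}.$$

Theorems 1 and 3(I) do not use Assumption 1. If $a>0$, their right-hand sides are $o(\tau)$ whenever $\tau\to0$ and $n\tau\to\infty$, where $\tau=\rho$ for $p=\infty$. So in the informal theorem, the ratio of the regularizer to the penalty tends to one in probability as soon as $0<a<\infty$.

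The one exception is $(p,b)=(\infty,1)$, where Theorem 1 gives an additive error $\mathcal O_p(1/n)$. No better is possible there, because the number of samples in the layer has a Poisson limit.

## 5. Application: Rates and Radius Selection

Substituting $\rho=\rho_0/n^b$ gives the main theorem of [8] in its precise form. The substitution is carried out in Appendix C.

**Corollary 1.** *Let Assumption 1 hold, let $\eta\in(0,1)$, and let $\rho_n=\rho_0/n^b$ with $\rho_0>0$ and $0<b\le1$. There are constants $C$, depending only on $(E,\mathbb P_{\mathsf{true}},p,\rho_0,\eta)$, and $n_0$, depending also on $b$, such that for every $n\ge1$ each of the following holds with probability at least $1-\eta$.*

(I) *When $p<\infty$ and $a>0$,*

$$\Big|\mathcal R_{\mathbb P_n,p}(\rho_n)-(p+1)^{\frac1{p+1}}(a\rho_n)^{\frac p{p+1}}\Big|\le C\,n^{-\min\left(1,\ \frac{2bp}{p+1},\ \frac{p+bp+1}{2(p+1)}\right)}.$$

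(II) *When $p<\infty$, $a=0$, $b<\frac{p+2}{2p}$ and $n>n_0$,*

$$\mathcal R_{\mathbb P_n,p}(\rho_n)<\Big(\frac{p+2}2\Big)^{\frac2{p+2}}(L\rho_0^2)^{\frac p{p+2}}\,n^{-\frac{2bp}{p+2}}.$$

(III) *When $p=\infty$ and $b=\frac12$, we have $|\mathcal R_{\mathbb P_n,\infty}(\rho_n)-a\rho_n|\le Cn^{-3/4}$. If also $a=0$, then $\mathcal R_{\mathbb P_n,\infty}(\rho_n)\le C/n$.*

Theorem 6 of [8] asserts (I) for large $n$, and (II) with an additional term $1/n$ on the right, with probability at least

$$1-n\exp\Big(-\frac{t_1^2}{2+4t_1}\Big)-2\exp(-2t_2^2),\qquad t_1,t_2>0.$$

It follows by taking $\eta=2\exp(-2t_2^2)$, there being nothing to prove if this number is at least one. In particular, the term proportional to $n$ can be dropped. Theorem 4 of [8] is (III) for particular values of $\eta$ that do not depend on $n$.

The radius rule of [8] is the case $b=\frac{p+1}{2p}$ of (I). The penalty then has order $n^{-1/2}$, matching the fluctuation of $\mathbb P_n(E)$, and the remainder is at most $Cn^{-3/4}$.

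## 6. Concluding Remarks

The regularization effect for the 0-1 loss can be established without finding the worst-case distribution. Moving a fixed layer uniformly is in general not optimal, but what it loses is of the same order as the bias and sampling error already present. Since the reduction (3) is deterministic, it also applies to other sampling schemes for which the two means $M$ and $K$ can be controlled.

## Appendix A: Proofs for Section 2

*Proof of Lemma 1.* Write $\mathcal R=\mathcal R_{\mathbb Q,p}(\rho)$. Fix $\gamma>1$ and a dense sequence in $E^c$. For $z\in E$, let $T(z)$ be the first term of the sequence within distance $\gamma\,\mathsf d(z)$ of $z$. This defines a Borel map $T:E\to E^c$.

(I) Applying $T$ to all points with $0<\mathsf d\le\rho/\gamma$ is feasible, so $\mathcal R\ge\mathbb Q(0<\mathsf d\le\rho/\gamma)$. Conversely, every feasible $\mathbb P$ has a coupling with $\mathbb Q$ under which $\|Z-Z'\|\le\gamma\rho$ almost surely. Only points with $0<\mathsf d\le\gamma\rho$ can then leave $E$, so $\mathcal R\le\mathbb Q(0<\mathsf d\le\gamma\rho)$. Let $\gamma\downarrow1$.

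(II) Move each $z\in A$ to $T(z)$ with probability $\theta/\gamma^p$, and leave all other mass in place. The cost is at most $\theta K\tau^p\le B\tau^p=\rho^p$, and mass $\theta M/\gamma^p$ leaves $E$. Letting $\gamma\downarrow1$ gives $\mathcal R\ge\theta M$.

For the upper bound, all $z,z'\in\mathcal Z$ satisfy

$$\mathbf 1_E(z)-\mathbf 1_E(z')\le\frac{\|z-z'\|^p}{\tau^p}+\Big(1-\frac{\mathsf d(z)^p}{\tau^p}\Big)\mathbf 1_A(z).$$

Indeed, the right side is nonnegative, so only the case $z\in E$, $z'\notin E$ matters. In that case $\|z-z'\|\ge\mathsf d(z)>0$, and the right side is at least one whether $\mathsf d(z)\le\tau$ or $\mathsf d(z)>\tau$. Integrating and taking the infimum over couplings gives $\mathbb Q(E)-\mathbb P(E)\le B+M-K$ for every feasible $\mathbb P$. This proves (2).

Finally, $(1-\theta)B\le(1-\theta)\max(B,K)=(K-B)_+$. Hence (2) gives

$$\mathcal R-r\le|M-r|+|K-B|$$

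and

$$r-\mathcal R\le\theta(r-M)+(p+1)(1-\theta)B\le|M-r|+(p+1)|K-B|.$$

Together these imply (3). □

## Appendix B: Proofs for Section 4

*Proof of Theorem 1.* The two bounds in Lemma 1(I) are sample means with expectations $F(\rho-)$ and $F(\rho)$. Both expectations lie within $\omega(\rho)$ of $a\rho$. Apply (7) to each mean, with $\tau=\rho$. □

*Proof of Theorem 2.* For $\tau=\underline s$ we have $M=K$ almost surely, so (2) gives $\mathcal R_{\mathbb P_n,p}(\rho)\le m$.

Now take $\tau=\underline s+x$. Since $\varepsilon(\tau)\le F(\tau)/2+2t/n$, (7) shows that $M\ge F(\tau)/2-2t/n\ge m\ge B$ with probability at least $1-2e^{-t}$. We always have $M\ge K$. On this event, therefore,

$$\mathcal R_{\mathbb P_n,p}(\rho)\ge\theta M\ge B=m(1+x/\underline s)^{-p}\ge m(1-px/\underline s).\qquad\square$$

*Proof of Theorem 3.* By (7), with probability at least $1-4e^{-t}$, both $|M-\bar M|$ and $|K-\bar K|$ are at most $\varepsilon(\tau)$. We work on this event.

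(I) By (5) and (6),

$$|M-r|\le\omega(\tau)+\varepsilon(\tau),\qquad|K-B|\le2\omega(\tau)+\varepsilon(\tau).$$

Substitute these bounds into (3).

(II) The choice of $\tau$ gives $B=\frac{2u}{p+2}$. Assumption 1 gives $F(\tau x)\le ux^2$ for $x\in[0,1]$, so $\bar M-\bar K\le\frac{pu}{p+2}$ by (4). By (2),

$$\mathcal R_{\mathbb P_n,p}(\rho)\le B+\bar M-\bar K+2\varepsilon(\tau)\le u+2\varepsilon(\tau).\qquad\square$$

## Appendix C: Proofs for Section 5

*Proof of Corollary 1.* Take $t=\log(4/\eta)$. We have $\omega(\tau)\le L\tau^2/2$ for $\tau\le\delta$, and $\omega(\tau)\le1+a\tau$ always. Hence $\omega(\tau)\le c\tau^2$ for every $\tau>0$, with $c=L/2+\delta^{-2}+a/\delta$. Using $F(\tau)\le a\tau+c\tau^2$ and $\sqrt{2c\tau^2t/n}\le c\tau^2+t/n$, we obtain

$$\omega(\tau)+\varepsilon(\tau)\le\frac{2t}n+2c\tau^2+\sqrt{\frac{2ta\tau}n}.\tag{8}$$

(I) The width (6) is a constant multiple of $n^{-bp/(p+1)}$. The three terms in (8) are therefore constant multiples of

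$$n^{-1},\qquad n^{-\frac{2bp}{p+1}},\qquad n^{-\frac{p+bp+1}{2(p+1)}},$$

with constants independent of $b$. Apply Theorem 3(I).

(II) In Theorem 3(II) we have $\tau\to0$, and $nu\to\infty$ because $\frac{2bp}{p+2}<1$. Once $\tau\le\delta$ we have $F(\tau)\le u$, so

$$\frac{\varepsilon(\tau)}u\le\sqrt{\frac{2t}{nu}}+\frac t{nu}\to0.$$

Thus $u+2\varepsilon(\tau)<2^{\frac p{p+2}}u$ for all large $n$, and $2^{\frac p{p+2}}u$ is the stated bound.

(III) Apply Theorem 1 and (8) with $\tau=\rho_0/\sqrt n$. The first two terms in (8) are constant multiples of $1/n$. The third is a constant multiple of $n^{-3/4}$, and it vanishes when $a=0$. □
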